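\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bT}{\mathbf T}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bP}{\mathbf P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}

\title[The critical size of a zone of cooperation]{Demographic prisoner's dilemma without births: the critical size of a zone of cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Gibaud's version without births of Epstein's Demographic Prisoner's Dilemma on the torus $(\Z/m\Z)^2$. Initially there is one particle per site, with bounded wealth: $n$ cooperators fill a square and all other particles defect. For all payoffs of the model and all fixed rates of motion and play, we prove that as $n,m\to\infty$ the survival of cooperation has a sharp threshold at $n=(2/\alpha_c)(\log m)^2\log\log m$, where $\alpha_c$ is an explicit function of the payoffs. Above the threshold, with probability tending to one, almost all cooperators live forever. Below it they all die, and we determine when. In the random matching model obtained by homogenization, survival requires $n$ to be of order $m^2$.
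\end{abstract}

\maketitle

\section{Introduction}

Since the work of Maynard Smith and Price \cite{MSP}, populations of game-playing particles have been a standard way to model evolution. For the prisoner's dilemma, a recurring idea is that cooperators can persist by living close together; see Axelrod and Hamilton \cite{AH} for reciprocating players and Nowak and May \cite{NM} for players without memory. Durrett and Levin \cite{DL} showed that the answer to such a question can depend on the level of description. Two levels are compared here.
\begin{itemize}
\item In the particle system approach, individuals have positions and play only with those they meet.
\item In the random matching approach, all pairs play at the same rate.
\end{itemize}

Our particle system is the Demographic Prisoner's Dilemma of Epstein \cite{Ep}, in the form without births defined by Gibaud \cite{G16}.
\begin{enumerate}
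\item There are $N=m^2$ particles on $(\Z/m\Z)^2$. Their positions $X_i(t)$ are independent simple random walks with jump rate $d>0$.
\item Each particle is permanently a cooperator or a defector, and has a wealth $Y_i(t)$. It dies, and never plays again, when $Y_i\le0$.
\item Each pair has an independent Poisson clock of rate $v>0$. When it rings, the two particles play if they are alive and on the same site.
\item Payoffs are added to wealth. Two cooperators receive $\bR$ each. A defector facing a cooperator receives $\bT$, and the cooperator loses $\bS$. Between two defectors, a fair coin names one of them, who loses $2\bP$. We assume $\bT>\bR>0$ and $\bS>\bP>0$.
\end{enumerate}
We start from a single zone of cooperation. There is one particle per site, the $n$ particles of a square $Q$ containing the origin cooperate, and the others defect. The initial wealths are arbitrary numbers in $(0,w]$. The payoffs and $d,v,w$ are fixed.

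Epstein observed in simulations that zones of cooperation persist, and asked how general this is mathematically. The main contribution of this article is to find the size that a zone needs in order to persist forever in the model above. For all payoffs this size is polylogarithmic in the number of defectors.

Dorofeenko and Shorish \cite{DS} derived reaction-diffusion equations for Epstein's model under an independence assumption. Gibaud \cite{G16} proved that the particle system converges to a random matching model as $d\to\infty$, and then to a mean field model as $N\to\infty$. These limits concern bounded time intervals. For a model with births and a population cap, Gibaud \cite{G17} proved extinction of the cooperators when $\bS/\bR$ is large, and coexistence with positive probability when the gains are large compared with the losses. The constants there depend on the torus and on the cap. We know of no earlier theorem in which space sustains cooperation in the model of \cite{G16} while random matching does not.

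\medskip
\noindent\textbf{Particle system approach}
\smallskip

For $0\le x<\bT/\bP$, set
\[
\theta(x)=\frac{\bT-\bP x}{\bT(1+x)},\qquad \Phi(x)=\int_0^x\frac{dz}{\theta(z)},
\]
and let $\chi:[0,\infty)\to[0,\bT/\bP)$ be the inverse of $\Phi$. Since $\bR/\bS<\bT/\bP$, we may define
\[
\alpha_c=\Phi(\bR/\bS)=\frac{\bT}{\bP}\left[\Big(1+\frac{\bT}{\bP}\Big)\log\frac{\bT\bS}{\bT\bS-\bP\bR}-\frac{\bR}{\bS}\right]\in(0,\infty).
\]

\begin{theorem}\label{main}
Let $n\to\infty$, with $m=m(n)\ge\sqrt n$ such that
\[
\frac{(\log m)^2\log n}{n}\longrightarrow\alpha\in[0,\infty].
\]
\begin{enumerate}
\item[(a)] If $\alpha<\alpha_c$, then with probability tending to one, $n-o(n)$ cooperators live forever. The number of defectors that live forever, divided by $n$, converges in probability to $\chi(\alpha)$.
\item[(b)] If $\alpha>\alpha_c$, then with probability tending to one, all cooperators die.
\end{enumerate}
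\end{theorem}

Thus, for zones whose size tends to infinity, the critical size is
\[
n_c(m)=\frac{2}{\alpha_c}(\log m)^2\log\log m
\]
up to a factor $1+o(1)$. It does not depend on $d$, $v$ or $w$.

Below the threshold we also find the lifetime of the zone. Put
\begin{equation}\label{fluid}
\begin{gathered}
s=\sqrt{n/\log n},\qquad \sigma(t)=\frac{\log(dt\wedge m^2)+2\pi dt/m^2}{s},\\
x(\sigma)=\chi\big(\alpha\wedge\tfrac14\sigma^2\big),\qquad \omega(\sigma)=\int_0^\sigma(\bR-\bS x(z))\,dz.
\end{gathered}
\end{equation}
If $\alpha>\alpha_c$, the concave function $\omega$ has a unique positive zero $\sigma_*$.

\begin{theorem}\label{life}
In case (b), let $\zeta$ be the death time of the last cooperator. Then $\sigma(\zeta)\to\sigma_*$ in probability. In particular, if $\alpha=\infty$, then $(\log\zeta)/\sqrt{n/\log n}\to\sigma_*$ in probability.
\end{theorem}

\medskip
\noindent\textbf{Random matching approach}
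\smallskip

In the limit $d\to\infty$ of \cite{G16}, each pair of living particles plays at rate $v/m^2$. The conclusion is then very different.

\begin{proposition}\label{rm}
Start the random matching model with $n$ cooperators and $N-n\ge1$ defectors, with wealths in $(0,w]$. The probability that some cooperator lives forever is at most $Cn/(N-n)$, where $C$ depends only on $\bR,\bS,w$.
\end{proposition}

The heuristic behind the threshold is the following. Far from the zone the defectors eliminate each other, and their density falls like $\log t/(\pi t)$. The cooperators spread into a Gaussian cloud. When $\log t$ is of order $s$, this cloud is denser than the defectors roughly in the disc $|y|^2\le\frac t2\log n$. By time $m^2$ the disc has swept up about $\alpha n$ defectors. Each of them is poor on arrival. If $xn$ defectors already live off the cloud, the newcomer escapes ruin with probability $\theta(x)$. The final ratio of defectors to cooperators is therefore $\chi(\alpha)$, and the cooperators can bear it when it is less than $\bR/\bS$.

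Classical coalescing random walks enter through the results of Bramson and Griffeath \cite{BG} and Arratia \cite{Ar}. Lemma \ref{wild} adapts the pairing argument of \cite{BG}. Systems in which coalescence is not immediate are studied in \cite{BK,GLW}. We also use the law of Erd\H os and Taylor \cite{ET} and the classical ruin computation for exponential claims. The logarithmic correction to the radius of a cloud of walkers is familiar from \cite{La}.

Section 2 constructs the model and gives reminders on random walks. Section 3 shows that inside the cloud, wealth evolves as under random matching with a changed clock. Section 4 counts the defectors that join the cloud. Section 5 proves the two theorems, and Section 6 proves Proposition \ref{rm}.

\section{The Model}

By changing the unit of time we take $d=1$. Dead particles keep walking, so the $X_i$ are independent at all times. Two particles \emph{meet} when they share a site, whether or not they are alive. Every ring of a clock carries its own coin. A ring at which the two particles share a site is a \emph{potential game}. We write $(\cF_t)$ for the filtration of the walks, clocks and coins.

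\medskip
\noindent\textbf{Notations}
\begin{itemize}
\item $|y|$ is the Euclidean distance to $0$ on the torus, $p_t$ is the transition kernel of the walk, and $\bar t=t\wedge m^2$.
\item For a set $V$ of particles, $G_{iV}(I)$ counts the potential games of $i$ with members of $V\setminus\{i\}$ during the interval $I$. Also, $G'_{iV}(I)$ is twice the number of those in which the coin names $i$.
\item For an $\cF_a$-measurable set $V$, its conditional density at time $r\ge a$ is $\rho^V_{a,r}(y)=\sum_{j\in V}p_{r-a}(y-X_j(a))$.
\item An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$. As in \cite{EKY}, $Z\prec Z'$ means that $Z\le n^\gamma Z'$ w.o.p.\ for every $\gamma>0$. We write $O_\prec(Z')$ for a term whose absolute value is $\prec Z'$. Such bounds allow unions of polynomially many events.
\item $C,c$ are positive constants depending on the fixed parameters and on $\alpha$. Other dependences are shown as subscripts. We always take $n$ large.
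\end{itemize}

We recall standard estimates, which follow from the local limit theorem and exponential martingales on $\Z^2$ \cite{LL}, and from Fourier inversion on the torus. For $t\ge1$,
\begin{gather}
p_t(y)\le C\bar t^{-1}e^{-|y|/\sqrt t},\qquad p_t(y)\ge c_A\bar t^{-1}\ \text{ if }|y|\le A\sqrt t,\label{K1}\\
|\nabla p_t|\le C\bar t^{-3/2},\qquad|\partial_tp_t|\le C\bar t^{-2},\qquad|p_t-m^{-2}|\le Ct^{-1}e^{-ct/m^2},\label{K2}\\
\PP\Big(\sup_{r\le t}|X(r)-X(0)|\ge a\sqrt t\Big)\le
\begin{cases}Ce^{-a}&\text{for all }a\ge0,\\ e^{-(1-o(1))a^2}&\text{if }1\ll a\ll\sqrt t,\end{cases}\label{K3}\\
p_t(y)\ge ct^{-1}e^{-|y|^2/t}\ \text{ if }|y|\le t^{3/5},\label{K4}\\
\Lambda(t):=\int_0^tp_{2r}(0)\,dr=\frac{\log\bar t}{2\pi}+\frac t{m^2}+O(1)=\frac{s\,\sigma(t)}{2\pi}+O(1).\label{K5}
\end{gather}

\begin{lemma}\label{bern}
Let $V$ be $\cF_a$-measurable, let $I\subset[a,\infty)$ be an interval of length at most $m^2$, and put $b=\log(2+|I|)$. Given $\cF_a$ and the path $X_i$, each of $G_{iV}(I)$ and $G'_{iV}(I)$ has mean $\mu=v\int_I\rho^{V\setminus\{i\}}_{a,r}(X_i(r))\,dr$ and variance at most $Cb\mu$. It differs from $\mu$ by more than $C(\sqrt{\mu bz}+bz)$ with probability at most $4e^{-z}$.
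\end{lemma}

\begin{proof}
The times $L_j$ that the particles $j\in V\setminus\{i\}$ spend with $i$ during $I$ are conditionally independent. The Markov property and \eqref{K1} give Kac's moment bound $\E L_j^q\le q!\,(Cb)^{q-1}\E L_j$. Apply Bernstein's inequality to $L=\sum_jL_j$. Given the walks, $G$ and $G'/2$ are Poisson with means $vL$ and $vL/2$, and we apply it again.
\end{proof}

\begin{lemma}\label{meet}
Let $C\le t\le m^2$ and $a\le r_1\le r_2$. Let $F^+$ be the $\sqrt t$-neighbourhood of a set $F$, and let $U,V$ be $\cF_a$-measurable. Given $\cF_a$, the expected number of pairs of distinct particles in $U\times V$ that meet in $F$ during $[r_1,r_2]$ is at most
\[
\frac C{\log t}\int_{r_1}^{r_2+\sqrt t}\sum_{y\in F^+}\rho^U_{a,r}(y)\rho^V_{a,r}(y)\,dr.
\]
\end{lemma}

\begin{proof}
The integral bounds the expected time that the pairs spend together in $F^+$. By \eqref{K1} and the strong Markov property, a pair that meets in $F$ contributes on average at least $\int_1^{\sqrt t}c\,dr/r$ to it.
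\end{proof}

\begin{lemma}\label{pair}
Fix $\eps\in(0,1)$. Let $\exp(n^{0.4})\le t\le m^2$ and $\delta=t/n^{10}$.
\begin{enumerate}
\item[(a)] Let $i,j$ start together. Then $G_{ij}[0,\delta]/\log t$ and $G'_{ij}[0,\delta]/\log t$ converge in law to the exponential law of mean $v/2\pi$. For fixed $J$, $\PP(G_{ij}[0,\delta]<J)\le C_J/\log t$. The probability that they meet during $[\delta,2t]$ tends to $0$.
\item[(b)] Let three particles $i,j,j'$ start anywhere. The probability that $i$ meets $j$ and $j'$ at two times of $[\eps t/2,3t]$ differing by at most $\delta$ is at most $n^{-9}$. So is the probability that $i$ meets $j$ in a given subinterval of $[\eps t/2,3t]$ of length $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For planar simple random walk, the number of returns in $k$ steps, multiplied by $\pi/\log k$, converges to the exponential law of mean $1$. The probability of no return in $k$ steps is $O(1/\log k)$. Both facts are in \cite{ET}. Apply them to $X_i-X_j$, which has rate $2$, noting that $\delta=o(m^2)$ and $\log\delta\sim\log t$. The first gives the limit law. The number of excursions before the $J$th potential game has mean $O(J)$, and each lasts more than $\sqrt\delta$ with probability $O(1/\log t)$. This gives the second claim. Lemma \ref{meet} bounds the last probability by $C\log n/\log t$.

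(b) Cover the time range by $O(n^{10})$ overlapping windows of length $2\delta$. W.o.p.\ no walk moves more than $\sqrt\delta(\log n)^2$ in any window. By \eqref{K1}, the probability that $j$ is within $C\sqrt\delta(\log n)^2$ of a given site at the start of a window is at most $C_\eps n^{-10}(\log n)^4$. This proves the second bound. For the first, square it and sum over the windows.
\end{proof}

In \emph{coalescing random walks}, rate one walkers merge as soon as they meet. The system is built from Poisson arrows, and it is monotone in the initial set.

\begin{proposition}[{\cite{BG} and \cite[Lemma 1]{Ar}}]\label{crw}
Start coalescing random walks from all of $\Z^2$. A given site is occupied at time $t$ with probability $(1+o(1))\log t/(\pi t)$ as $t\to\infty$. The occupation indicators of two distinct sites have non-positive covariance.
\end{proposition}

We use this on the torus, in the disc of radius $\sqrt t\log n$, when $t\le m^2/n^2$ and $\log t\le\sqrt n$. Give the planar and toroidal systems the same arrows within distance $m/3$ of $0$. A discrepancy in the disc requires a path that ends there after travelling at least $m/4$. By reversibility and \eqref{K3}, the expected number of discrepancies is at most $Ct(\log n)^2e^{-n/4}\to0$.

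\section{Homogenization inside the colony}

\subsection{Framework and goal}

Fix $\eps\in(0,1/100)$. It will tend to $0$ after $n\to\infty$, and the terms $o(1)$ may depend on it. Put
\begin{gather*}
u=\tfrac12\log n,\qquad \ell=\lceil(\log n)^7\rceil,\qquad t_0=n^{0.4},\\
h_k=\eps\bar t_k,\qquad t_{k+1}=t_k+h_k,\qquad B_k=\{y:|y|^2\le u\,t_{k+3}\}.
\end{gather*}
If $\alpha<\infty$, let $k_{\max}=n^{20}$. If $\alpha=\infty$, let $k_{\max}$ be the first $k$ with $\log t_k\ge(\sigma_*+1)s$. Estimates are uniform in $k\le k_{\max}$. In this range $\log\bar t_k\le Cs$, and at most $Cs/\eps$ steps satisfy $t_k\le m^2$. Each step increases $\Lambda$ by an amount between $c\eps$ and $C\eps$.

Let $\cC$ be the set of cooperators. The \emph{core} $\cC^\circ$ consists of those starting at distance at least $n^{0.45}$ from the complement of $Q$, so $|\cC\setminus\cC^\circ|\le Cn^{0.95}$. We classify the defectors as follows.
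\begin{itemize}
\item A defector is \emph{fed} once it has played with a cooperator.
\item The set $A_k$ of \emph{recruits} at step $k$ consists of the defectors alive at $t_k$, not recruited earlier, that are fed or lie in $B_k$.
\item The \emph{colony} is $\cH_k=\cC\cup A_0\cup\dots\cup A_k$, dead members included.
\item The set $\cW(t)$ of \emph{wild} defectors consists of those alive, unfed, and not recruited at any $t_k\le t$. It decreases with $t$ and is empty for $t\ge m^2$.
\item For $k\ge2\ell$, the set $O_k$ of \emph{old} defectors consists of those in $\cH_{k-2\ell}$ that are alive at $t_{k-\ell}$. We put $x_k=|O_k|/n$.
\end{itemize}
Every particle alive at $t_k$ belongs to $\cH_k$ or $\cW(t_k)$. Our goal is to show that a member $i$ of the colony plays with the cooperators and with the old defectors in proportion to their numbers, at the pace of the clock
\[
\lambda_i(a,b)=\int_a^bp_r(X_i(r))\,dr.
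\]

\subsection{Preliminary lemmas}

\begin{lemma}\label{wild}
For every integer $q\ge1$, all $2\le t\le m^2$ and all $y$,
\[
\Big\|\sum_{i\in\cW(t)}e^{-|X_i(t)-y|/\sqrt t}\Big\|_q\le C_q\log t.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the periodization of $\varphi_0(z)=\exp(-\sqrt{1+|z-y|^2/t})$, $z\in\Z^2$. Then $\sum\varphi\le Ct$ and $\varphi(z')\le e^{|z-z'|/\sqrt t}\varphi(z)$. The discrete Laplacian of $\varphi_0^q$ is at most $C_q\varphi_0^q/t$. Minkowski's inequality therefore gives, for a walk started at $z$,
\begin{equation}\label{phi}
\|\varphi(X(h))\|_q\le e^{C_qh/t}\varphi(z).
\end{equation}
A wild defector has $b_i=\lceil Y_i/2\bP\rceil\le K:=\lceil w/2\bP\rceil$ \emph{lives}. Put $b_i=0$ for other particles, so that $b_i$ never increases. It suffices to bound $\|Z_t\|_q$, where $Z_r=\sum_ib_i(r)\varphi(X_i(r))$.

Let $h=\eta r/\log r$, with $\eta$ small, $r\ge r_0(\eta)$ and $r+h\le t$. Condition on $\cF_r$. Partition the torus into rectangles with sides between $\sqrt h/2$ and $2\sqrt h$. Pair the wild defectors within each rectangle, leaving at most one unpaired. The unpaired ones contribute at most $Ct/h$ to $Z_r$.

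Consider a pair $i,j$ with contribution $U$. Let $E$ be the event that they have a potential game during $(r,r+h]$ and both end within $4\sqrt h$ of $X_i(r)$. By \eqref{K1}, their number $G$ of potential games satisfies $\E[G\mathbf 1_E]\ge c$ and $\E G^2\le C\log r$. Hence $\PP(E)\ge c/\log r$.

On $E$, either they play while both are wild, or one has ceased to be wild. In both cases a life is lost. Their new contribution is thus between $0$ and $U'-cU\mathbf 1_E$, where $U'$ uses the new positions and the old lives. Its $q$th moment is at most $\E U'^q-(cU)^q\PP(E)$. By \eqref{phi}, if $\eta$ is small, its $L^q$ norm is at most $(1-c_q/\log r)U$, with $c_q$ independent of $\eta$. Summing and removing the conditioning,
\[
\|Z_{r+h}\|_q\le\Big(1-\frac{c_q}{\log r}\Big)\|Z_r\|_q+\frac{C_qt}{\eta r}.
\]
Take $\eta\le c_q/2$. Since $r/(r+h)\ge1-\eta/\log r$, the bound $\|Z_r\|_q\le At\log r/r$ passes from $r$ to $r+h$ when $A$ is large. It holds for $2\le r\le 2r_0\wedge t$ by \eqref{phi}. Every larger $r\le t$ is reached by iteration from a point of $[r_0,2r_0]$.
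\end{proof}

In particular, the number of wild defectors at time $t$ in a box of side $\sqrt t$ has $L^q$ norm $O(\log t)$. We often combine this with \eqref{K3} and sum over boxes.

\begin{lemma}\label{apriori}
\begin{enumerate}
\item[(a)] W.o.p.\ the cooperators stay within $(\log n)^3\sqrt{n+t_k}$ of $0$ until $t_k$, and $\cH_k$ lies within $n\sqrt{t_k}$ of $0$ at time $t_k$.
\item[(b)] $|A_0|\prec n^{3/4}$ and $|A_k|\prec(1+n/t_k)\log\bar t_k$ for $k\ge1$. Hence $|\cH_k|\prec n$.
\item[(c)] The supremum of $\rho^{\cW(t_k)}_{t_k,r}(y)$ over $|y|\le n^2\sqrt{t_k}$ and $r\in[t_{k+1},t_{k+9}]$ is $\prec(\log\bar t_k)/h_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The claim on cooperators follows from \eqref{K3}. Likewise, w.o.p.\ every member of $A_0$ started within $2n^{1/4}$ of $Q$, which bounds $|A_0|$.

For $k\ge1$ let $\varrho=(\log n)^3\sqrt{n+t_k}$. A member of $A_k$ was wild at $t_{k-1}$ and visits the disc of radius $\varrho$ during the step. By Lemma \ref{wild} and \eqref{K3}, w.o.p.\ no such particle moves more than $\varrho$ from its position at $t_{k-1}$. So $A_k$ lay in the disc of radius $2\varrho$ at time $t_{k-1}$, and Lemma \ref{wild} gives (b). It lies in the disc of radius $3\varrho$ at time $t_k$. Applying \eqref{K3} from the recruitment times completes (a).

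For (c), use \eqref{K1} and Lemma \ref{wild} on a net of mesh $\sqrt{t_k}$.
\end{proof}

Positions are forgotten after a few steps. If $k\ge\ell'\ge(\log n)^2$, $|z|\le n\sqrt{t_{k-\ell'}}$ and $r\ge t_k$, then for all $y$,
\begin{equation}\label{mix}
|p_{r-t_{k-\ell'}}(y-z)-p_r(y)|\le n^{-30}/h_k.
\end{equation}
Indeed, if the first half of these $\ell'$ steps ends before time $m^2$, then $t_{k-\ell'}/\bar t_k\le(1+\eps)^{1-\ell'/2}$, and the first two bounds of \eqref{K2} apply. Otherwise $r-t_{k-\ell'}\ge\eps\ell'm^2/3$, and the third applies.

\begin{lemma}\label{reg}
Let $k\ge2\ell$, and let $V$ be one of $\cC,\cC^\circ,O_{2\ell},\dots,O_k$. Simultaneously for all $y$ and all $r\ge t_{k+1}$,
\[
\big|\rho^V_{t_k,r}(y)-|V|p_r(y)\big|\le\frac n{\log n}\,p_r(y)+O_\prec(1/h_k).
\]
\end{lemma}

\begin{proof}
By convolution it suffices to treat $r=t_{k+1}$. The set $V\subset\cH_{k-\ell}$ is known at time $t_{k-\ell}$. Given $\cF_{t_{k-\ell}}$, the terms $p_{h_k}(y-X_j(t_k))$ are independent and bounded by $C/h_k$. By \eqref{mix} their means are $p_r(y)+O(n^{-30}/h_k)$. Bernstein's inequality bounds the deviation by $O_\prec(\sqrt{np_r(y)/h_k}+1/h_k)$. The elementary inequality
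\begin{equation}\label{amgm}
n^\gamma\sqrt{ab}\le\frac a{2\log n}+n^{2\gamma}b\log n
\end{equation}
gives the claim at a fixed $y$.

Take a union bound over a net of mesh $\sqrt{h_k}/n^3$ in $\{|y|\le n^2\sqrt{t_k}\}$, using all sites if the mesh is less than $1$. This net has polynomial size, and \eqref{K2} controls the interpolation. Outside that disc both terms are at most $1/h_k$, by \eqref{K1} and Lemma \ref{apriori}(a).
\end{proof}

\subsection{The games of a member of the colony}

\begin{proposition}\label{account}
The following hold simultaneously for $k\ge3\ell$ and $i\in\cH_k$.
\begin{enumerate}
\item[(a)] For $V$ as in Lemma \ref{reg} and all $r\in[t_{k+1},t_{k+2}]$,
\[
\big|G_{iV}(t_{k+1},r]-v|V|\lambda_i(t_{k+1},r)\big|\le\frac{Cn}{\log n}\lambda_i(t_{k+1},r)+O_\prec(\sqrt n),
\]
and the same holds for $G'$.
\item[(b)] During $(t_{k+1},t_{k+2}]$, particle $i$ plays $O_\prec(\sqrt n)$ games with defectors outside $O_k$.
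\item[(c)] W.o.p., for all $k\le k'\le k_{\max}$,
\[
|\lambda_i(t_k,t_{k'})-\Lambda(t_{k'})+\Lambda(t_k)|\le(\log n)^3\sqrt{k'-k}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Condition on $\cF_{t_k}$ and $X_i$. Lemma \ref{reg} gives the mean; removing $i$ from $V$ changes it by $O(1)$. Apply Lemma \ref{bern}, with $b\le Cs$, and then \eqref{amgm}. Do this at $n^2$ equally spaced values of $r$, and use monotonicity between them.

(b) Such a defector belongs to $\cH_k\setminus\cH_{k-2\ell}$ or to $\cW(t_k)$. Since $t_{k-2\ell}\ge n$, the first set has size $\prec\sqrt n$. By \eqref{K1}, \eqref{K3} and Lemma \ref{apriori}, both sets have conditional density $\prec\sqrt n/h_k$ along $X_i$. Apply Lemma \ref{bern}.

(c) Let $\ell'=\lceil(\log n)^2\rceil$. Each $\lambda_i(t_l,t_{l+1})$ is at most $C$. For $l\ge k+\ell'$, its conditional mean given $\cF_{t_{l-\ell'}}$ is
\[
\int_{t_l}^{t_{l+1}}p_{2r-t_{l-\ell'}}(X_i(t_{l-\ell'}))\,dr=\Lambda(t_{l+1})-\Lambda(t_l)+O(n^{-30})
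\]
w.o.p., by \eqref{mix}. Apply Azuma's inequality to each residue class of $l$ modulo $\ell'+1$. Including the first $\ell'$ steps, the total error is w.o.p.\ at most $C\sqrt{\ell'(k'-k)}\log n$.
\end{proof}

\begin{lemma}\label{start}
W.o.p.\ every core cooperator is alive at time $t_{5\ell+1}$, with wealth at least $n^{0.79}$. At that time every cooperator has wealth $\prec n$.
\end{lemma}

\begin{proof}
By \eqref{K3}, w.o.p.\ every particle that visits $Q$ before time $n^{0.8}$ moves less than $n^{0.41}$ by then. Let $i\in\cC^\circ$, and let $V$ be the other particles starting within $n^{0.42}$ of $i$. They are all cooperators, and neither they nor $i$ meet a defector before time $n^{0.8}$. Also $\rho^V_{0,r}(X_i(r))\ge1/2$ for $n^{0.8}/2\le r\le n^{0.8}$. Lemma \ref{bern} gives $Y_i(n^{0.8})\ge cn^{0.8}$ w.o.p.

For $k\le5\ell$ we have $\log t_k\prec1$, so $\cH_k$ contains $O_\prec(n^{3/4})$ defectors. The proof of Proposition \ref{account}(b) then bounds the loss of $i$ in each step by $O_\prec(n^{3/4})$. There are $O(\ell)$ steps, which proves the first claim. Finally, by Lemma \ref{bern}, any cooperator gains $O_\prec(n)$ during $[0,t_0]$ and during each of these steps.
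\end{proof}

\section{Recruitment of the defectors}

\subsection{Framework and goal}

Put $\gamma=\eps^2/1000$. Let $\Omega$ be the event that the conclusions of Lemmas \ref{apriori}, \ref{reg}, \ref{start} and Proposition \ref{account} hold, with a factor $n^\gamma$ in each bound $\prec$. It holds w.o.p. Let $\Omega_k\in\cF_{t_k}$ be the larger event that only requires Lemmas \ref{apriori} and \ref{reg} up to step $k$. Expected counts below are restricted to $\Omega$. When we condition on $\cF_{t_l}$ to bound one from above, we keep only the restriction to $\Omega_l$.

A step $k\le k_{\max}$ is \emph{regular} if $\exp(n^{0.45})\le t_k\le m^2/n^2$. By Lemma \ref{apriori}(b), on $\Omega$ the other steps supply $o(n)$ recruits in total. In this section $k$ is regular, $t=t_k$ and $\delta=t/n^{10}$.

Let $\Gamma=B_k\setminus B_{k-1}$. Let $F$ be the $u^{1/4}\sqrt t$-neighbourhood of this ring, and $F^+$ the $\sqrt t$-neighbourhood of $F$. The ring has width of order $\eps\sqrt{ut}$, so
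\[
|F^+|\sim|\Gamma|\sim\pi\eps u\,t_{k+2}.
\]
Let $A_k^0$ be the set of unfed members of $A_k$ that lie in $\Gamma$ at time $t$, and put
\[
a_k=\eps u\log t_k\le C\eps n/s.
\]
A count is \emph{negligible} if its expectation is at most $C\eps^2n/s=C\eps^2\sqrt{n\log n}$. Summed over the regular steps, negligible counts have expectation at most $C\eps n$.

We show that $|A_k|$ is close to $a_k$, and then compute the chance that a recruit escapes ruin.

\subsection{Preliminary work}

\begin{lemma}\label{visit}
Each of the following counts has expectation at most $n^{1/2-10\gamma}$:
\begin{enumerate}
\item[(a)] the members of $A_l$ that are fed by time $t_l$, for $k-2\ell\le l\le k$;
\item[(b)] the members of $\cH_{k-2\ell}$ in $F^+$ at a given time $r\in[t,t_{k+1}+\sqrt t]$;
\item[(c)] the members of $\cH_{k-2}\setminus\cH_{k-2\ell}$ in $F^+$ at a given time $r\in[t,t_{k+6}]$.
\end{enumerate}
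\end{lemma}

\begin{proof}
(a) These defectors were wild, hence outside $B_{l-1}$, at time $t_{l-1}$. To reach $B_{l-2}$ they must travel $(\eps/3)\sqrt{ut_l}$. By \eqref{K3}, a walk does so within time $2t_l$ with probability at most $n^{-25\gamma}$. By Lemma \ref{wild} and summation over boxes, the expected number that reach $B_{l-2}$ is at most $n^{1/2-24\gamma}$.

The others meet a cooperator outside $B_{l-2}$, in the disc of Lemma \ref{apriori}(a). Apply Lemma \ref{meet} from time $t_{l-2}$ to $\cW(t_{l-2})$ and $\cC$. By Lemma \ref{apriori}(c) and \eqref{K3}, the result is at most
\[
Cn^\gamma\cdot n\,e^{-(1+\eps-o(1))u}=n^{1/2-\eps/2+\gamma+o(1)}.
\]
So (a) holds, even with the exponent $1/2-20\gamma$.

(b) There are at most $n^{1+\gamma}$ such particles, all within $\sqrt t$ of $0$ at time $t_{k-2\ell}$. Points of $F^+$ satisfy $|y|^2\ge(1-o(1))ut_{k+2}$. By \eqref{K3}, each particle is in $F^+$ with probability at most $e^{-(1+\eps-o(1))u}$.

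(c) Those already fed when recruited are covered by the stronger form of (a). The others were in $B_{k-2}$ when recruited, and must travel $(\eps/3)\sqrt{ut}$. There are at most $C\ell n^{1/2+\gamma}$ of them, and each does so with probability at most $n^{-25\gamma}$.
\end{proof}

\begin{lemma}\label{count}
Both $|A_k\setminus A^0_k|$ and $\big||A_k^0|-a_k\big|$ are negligible.
\end{lemma}

\begin{proof}
Call a member of $\cW(t_{k-2})$ a \emph{crosser} if it lies in $B_{k-1}$ at exactly one of the times $t_{k-1},t_k$. Sum Lemma \ref{wild} and \eqref{K3} over boxes, according to their distance from the boundary of $B_{k-1}$. This bounds the expected number of crossers by $C\sqrt u\log t\le C\sqrt n$, which is negligible. A member of $A_k\setminus A^0_k$ is fed or is a crosser. This proves the first claim.

\smallskip
\noindent\textbf{Step 1: Lower bound.}
At time $0$ give each defector a token. Tokens move with their carriers and merge when they meet. When a carrier dies, its token passes to its opponent. This opponent is a defector on the same site, and it is alive because only one player loses in that game. The tokens therefore form coalescing random walks started from the complement of $Q$, and they sit on distinct living defectors.

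Adding walks started from $Q$ changes the expected number of tokens in $\Gamma$ by at most $n^{1/2-10\gamma}$, as in Lemma \ref{visit}(b). By Proposition \ref{crw}, the resulting number has mean $(1+O(\eps))a_k$, and its expected distance from that mean is $O(\sqrt{a_k})$. A carrier in $\Gamma$ belongs to $A_k$, $A_{k-1}$ or $\cH_{k-2}$. In the second case it was fed by time $t_{k-1}$ or is a crosser. The third case is covered by Lemma \ref{visit}(b,c). Hence $(a_k-|A_k^0|)^+$ is negligible.

\smallskip
\noindent\textbf{Step 2: Upper bound.}
Let $\varrho=(\log n)^3\sqrt t$. At time $\eps t$, mark the wild defectors within distance $\varrho$ of $0$, and give each a new token. The expected number marked is at most $C_\eps(\log n)^6\log t$, and w.o.p.\ all of $A_k^0$ is marked. When two tokens share a site, remove one of them; we call this a merger. When a carrier is killed by a marked wild defector, pass its token to the killer. When a carrier ceases to be wild in any other way, remove its token.

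The tokens are coalescing random walks with additional adapted removals. They are therefore dominated by the system started from all sites at time $\eps t$. The expected number in $\Gamma$ just before time $t$ is at most $(1+C\eps)a_k$.

It remains to count the marked wild defectors without a token. Let $U$ be the particles alive and within $3\varrho$ of $0$ at the last grid time before $\eps t/2$. Then $|U|\prec n$. W.o.p.\ the marked particles, and all living particles that they meet during $[\eps t,2t]$, belong to $U$. By Lemma \ref{pair}(b), except with probability $n^{-5}$, the following hold during $[\eps t,2t]$:
\begin{itemize}
\item no member of $U$ meets two others within a time $\delta$;
\item no two members of $U$ meet within a time $\delta$ before a grid time.
\end{itemize}
The exceptional events contribute $o(1)$ to the expectation, since $|A_k|\le n$ on $\Omega$.

Suppose that these properties hold, and that $i$ is marked, wild and without a token just before $t$. It last lost a token in a merger with some $j$, at a time $r$. During $[r,r+\delta]$, which ends before $t$, neither is recruited and neither meets a third living particle. If they had $2K$ potential games in this interval, one would kill the other. As $i$ is alive, it would have received the token of $j$, a contradiction.

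So $i$ accounts for a merger followed by fewer than $2K$ potential games, and different particles account for different mergers. By Lemma \ref{pair}(a), each merger has conditional probability at most $C/\log t$ of being of this kind. There are no more mergers than marked particles. The expected number of such $i$ is thus $O_\eps((\log n)^6)$.

We have shown that $\E|A_k^0|\le a_k+C\eps^2n/s$. Together with Step 1 this proves the lemma.
\end{proof}

Call $i\in A_k^0$ \emph{disturbed} if, at a site of $F$, it meets
\begin{itemize}
\item a member of $\cH_{k-2\ell}$ during $[t,t_{k+1}]$, or
\item a member of $\cH_{k-2}\setminus\cH_{k-2\ell}$ during $[t,t_{k+5}]$, or
\item another member of $\cW(t_{k-2})$ during $[t,t_{k+5}]$.
\end{itemize}

\begin{lemma}\label{disturb}
The number of disturbed particles is negligible.
\end{lemma}

\begin{proof}
We have $A_k^0\subset\cW(t_{k-2})$. For the first two cases, apply Lemma \ref{meet} from time $t_{k-2}$. Lemmas \ref{apriori}(c) and \ref{visit} give the bound $Cn^\gamma n^{1/2-10\gamma}$.

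For the third case, apply Lemma \ref{meet} from time $t/2$ with $U=V=\cW(t/2)$. Lemma \ref{wild}, \eqref{K1} and convolution give $\|\rho^U_{t/2,r}(y)\|_2\le C\log t/t$ for $r\ge t$. The bound is
\[
\frac C{\log t}\cdot\eps t\cdot\eps ut\cdot\Big(\frac{\log t}t\Big)^2\le C\eps^2n/s.\qedhere
\]
\end{proof}

\subsection{The fate of a recruit}

For $i\in A_k^0$ and $r\in[t_{k+1},t_{k+5}]$, put
\begin{align*}
W(r)&=\bT\,G_{i\cC^\circ}(t_{k+1},r]-\bP\,G'_{iO_k}(t_{k+1},r],\\
\widetilde W(r)&=\bT\,G_{i\cC}(t_{k+1},r]-\bP\,G'_{iO_k}(t_{k+1},r].
\end{align*}
We define two disjoint events in $\cF_{t_{k+5}}$. Both require $X_i$ to stay in $F$ during $[t,t_{k+5}]$. The event $E_i^+$ also requires that $W\ge0$ throughout and that $W(t_{k+5})\ge n^{1/2+\eps/4}$. The event $E_i^-$ also requires that $\widetilde W(r)\le-w$ for some $r$.

\begin{proposition}\label{fate}
Fix $\bar x<\bT/\bP$. Uniformly over regular $k$ and $i\in A_k^0$, on the event $\Omega_k\cap\{x_k\le\bar x\}$,
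\[
\PP(E_i^+\mid\cF_t)=\theta(x_k)+o(1),\qquad\PP(E_i^-\mid\cF_t)=1-\theta(x_k)+o(1).
\]
\end{proposition}

\begin{proof}
We condition on $\cF_t$ throughout. As the events are disjoint, it suffices to prove lower bounds.

\smallskip
\noindent\textbf{Step 1: A law of large numbers.}
By \eqref{K3}, $X_i$ stays in $F$ with probability $1-o(1)$. In that case $|X_i(r)|^2/r\le(1+o(1))u/(1+\eps)$ for $r\in[t_{k+4},t_{k+5}]$, so \eqref{K4} gives
\[
n\lambda_i(t_{k+1},t_{k+5})\ge n^{1/2+\eps/3}.
\]
Put $\kappa(r)=n\lambda_i(t_{k+1},r)/\log t$, so that $\kappa(t_{k+5})\ge n^{\eps/3}$. Let $V$ be $\cC$, $\cC^\circ$ or $O_k$. By Lemmas \ref{bern} and \ref{reg}, given $X_i$, the variable $G_{iV}(t_{k+1},r]/\log t$ has mean $v(|V|/n+o(1))\kappa(r)+o(1)$ and variance at most $C(\kappa(r)+1)$. The same holds for $G'$.

Fix a large $M$, and $\beta>0$ small in terms of $\bT-\bP\bar x$. Apply Chebyshev's inequality at $t_{k+5}$ and at the times when $\kappa=M(1+\beta)^a$, $a\ge0$. Use monotonicity between these times. With probability at least $1-C_{\bar x}/M-o(1)$, whenever $\kappa(r)\ge M$ we have
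\begin{equation}\label{lln}
\begin{gathered}
W(r)\ge c_{\bar x}\,\kappa(r)\log t,\\
G_{i\cC}(t_{k+1},r]+G'_{iO_k}(t_{k+1},r]\le C\kappa(r)\log t.
\end{gathered}
\end{equation}
At $r=t_{k+5}$ alone, these bounds hold with probability $1-o(1)$.

\smallskip
\noindent\textbf{Step 2: The sizes of the first encounters.}
For $j\in\cC\cup O_k$, let $\tau_j$ be the first time in $[t_{k+1},t_{k+5}]$ at which $j$ meets $i$, or $\infty$ if there is none. Order these times as $\tau^1\le\tau^2\le\cdots$, and fix $J$. By Lemma \ref{pair}, with probability $1-o(1)$:
\begin{itemize}
\item the finite $\tau_j$ are more than $\delta$ apart, and less than $t_{k+5}-\delta$;
\item for $a\le J$, the $a$th partner does not meet $i$ during $[\tau^a+\delta,t_{k+5}]$.
\end{itemize}
If the $a$th partner is $j$, let $\xi_a=G_{ij}(\tau^a,\tau^a+\delta]/\log t$, using $G'$ instead when $j$ is a defector. By the strong Markov property and Lemma \ref{pair}(a), given $\cF_{\tau^a}$, the size $\xi_a$ is asymptotically exponential with mean $v/2\pi$. In particular $\tau^J<\infty$ with probability $1-o(1)$. Otherwise $W(t_{k+5})/\log t$ would be bounded by a tight sum of fewer than $J$ terms, contrary to Step 1.

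\smallskip
\noindent\textbf{Step 3: The types of the first partners.}
Given $X_i$, let $q(y)$ be the probability that a walk started at $y$ at time $t_{k+1}$ meets $X_i$ by $t_{k+5}$. Lemma \ref{meet} gives $\E\sum_yq(y)\le Ct/\log t$. So $\sum_yq(y)\le tn^{-0.4}$ with probability $1-o(1)$. Fix such a path $X_i$. The $\tau_j$ are then independent, and $\PP(\tau_j<\infty)\le C_\eps n^{-0.4}$ by \eqref{K1}.

For $0\le a<J$, reveal the first $a$ partners, their paths, and their clocks and coins with $i$. We work on the event that $\tau^a<\infty$ and that no tie has occurred so far, with the convention $\tau^0=t$. The remaining $\tau_j$ are independent and conditioned to exceed $\tau^a$. Put
\[
\Pi(r)=\prod_{j\text{ remaining}}\frac{\PP(\tau_j>r)}{\PP(\tau_j>\tau^a)}.
\]
The probability that there is a unique next partner, and that it belongs to $V$, equals
\[
\sum_{j\in V\text{ remaining}}\int_{(\tau^a,t_{k+5}]}\Pi(r)\frac{\PP(\tau_j\in dr)}{\PP(\tau_j>r)}
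=(1+o(1))\sum_y\rho^V_{t,t_{k+1}}(y)\psi(y)+o(1).
\]
Here $\psi(y)=\E_y[\Pi(\tau);\tau^a<\tau\le t_{k+5}]$, where $\tau$ is the meeting time for a walk started at $y$ at time $t_{k+1}$. The function $\psi$ does not depend on $V$, and $\psi\le q$. By Lemma \ref{reg}, this probability is
\[
(|V|/n+o(1))\,\Xi+o(1),\qquad\text{where }\Xi=n\sum_yp_{t_{k+1}}(y)\psi(y).
\]
Taking $V=\cC$ shows that $\Xi\le2$. By Step 2, a unique next partner exists with probability $1-o(1)$. Up to errors tending to $0$ in probability, it is therefore a core cooperator with conditional probability $1/(1+x_k)$, and an old defector with conditional probability $x_k/(1+x_k)$.

The revealed data determine $\xi_1,\dots,\xi_a$. Conversely, when the encounters are $\delta$-separated, $\cF_{\tau^{a+1}}$ determines these sizes and the first $a+1$ types. Alternating Steps 2 and 3 shows that the first $J$ types and sizes are asymptotically independent, with the stated laws.

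\smallskip
\noindent\textbf{Step 4: The ruin probability.}
After division by $(v/2\pi)\log t$, the values of $W$ and $\widetilde W$ at the ends of the first $J$ encounters are approximated by a random walk $(\Sigma_a)$. With $x=x_k$ and $\xi$ a standard exponential variable, its step is $\bT\xi$ with probability $1/(1+x)$ and $-\bP\xi$ otherwise. Its drift is positive, uniformly in $x\le\bar x$.

For $x>0$, direct substitution shows that $\exp(-\theta(x)\Sigma_a/\bP)$ is a martingale. When the walk first becomes negative, its undershoot is exponential with mean $\bP$. Optional stopping gives $\PP(\text{ruin})/(1-\theta(x))=1$. So the walk stays positive with probability $\theta(x)$, which is also true for $x=0$. Letting $J\to\infty$ gives the lower bound for $E_i^-$.

During each encounter $W$ is monotone. Suppose that \eqref{lln} holds, that $W$ is positive after each of the first $J$ encounters, and that $\xi_1+\dots+\xi_J>CM$. By the second bound in \eqref{lln}, $\kappa$ reaches $M$ before the $J$th encounter ends. The first bound then gives $E_i^+$. Let $n\to\infty$, then $J\to\infty$, then $M\to\infty$.
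\end{proof}

\section{Proof of Theorems \ref{main} and \ref{life}}

Recall the functions in \eqref{fluid}. Fix $\bar x<\bT/\bP$, larger than $\chi(\alpha)$ if $\alpha<\infty$ and larger than $x(\sigma_*+2)$ if $\alpha=\infty$. Let $t^*$ be the smallest of three times: the first death in the core, the first $t_k$ with $x_k>\bar x$, and $t_{k_{\max}}$. We work on $\Omega$. By Lemma \ref{start} and its proof, $t^*>t_{5\ell+1}$.

\medskip
\noindent\textbf{Step 1: Rich defectors do not die.}
Let $k\ge3\ell$, and let $i\in\cH_k$ be a defector alive at $t_{k+1}$. Before $t^*$ the core is alive and $\bT-\bP x_l\ge\bT-\bP\bar x>0$. By Proposition \ref{account}(a,b), for $r\le t^*$, up to and including the death of $i$,
\begin{equation}\label{drift}
Y_i(r)-Y_i(t_{k+1})\ge cn\lambda_i(t_{k+1},r)-CJn^{1/2+\gamma},
\end{equation}
where $J$ is the number of steps meeting $(t_{k+1},r]$. If $J\ge\ell-1$, Proposition \ref{account}(c) shows that the right side is at least $c_\eps nJ$. Otherwise it is at least $-C\ell n^{1/2+\gamma}$. This has two consequences.
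\begin{itemize}
\item If $Y_i(t_{k+1})\ge n^{1/2+\eps/4}$, then $i$ is alive at $t^*$.
\item If $i$ is alive at $t_{k+\ell}\le t^*$, then its wealth at that time exceeds $n$.
\end{itemize}
In particular, for $k\ge5\ell$ with $t_k\le t^*$, all of $O_k$ is alive at $t^*$.

\medskip
\noindent\textbf{Step 2: The number of old defectors.}
Let $t_k\le t^*$, let $l\le k-2\ell$ be regular, and let $i\in A_l^0$ be undisturbed. On $E_i^+\cup E_i^-$, it plays no game during $[t_l,t_{l+1}]$. It then plays only with $\cC\cup O_l$ until $t_{l+5}$, and the members of $\cC^\circ\cup O_l$ are alive. Its change of wealth therefore lies between $W$ and $\widetilde W$ as long as it lives. Its wealth at $t_l$ is in $(0,w]$. So it dies on $E_i^-$, and by Step 1 it belongs to $O_k$ on $E_i^+$.

For each sign, consider the variables
\[
\mathbf 1_{\Omega_l\cap\{x_l\le\bar x\}}\sum_{i\in A_l^0}\big(\mathbf 1_{E_i^\pm}-\PP(E_i^\pm\mid\cF_{t_l})\big),\qquad l\text{ regular}.
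\]
They are bounded by $Cn^{1/2+\gamma}$. Within each residue class of $l$ modulo $5$ they are martingale differences. There are $O(s/\eps)$ of them, so by Doob's inequality the maximum of their absolute partial sums has expectation $o(n)$.

Combine this with Lemmas \ref{count} and \ref{disturb} and Proposition \ref{fate}. The sum of all the errors has expectation at most $C\eps n$. By Markov's inequality, there is an event $\Omega'\subset\Omega$ of probability at least $1-C\sqrt\eps$ on which $|\cH_{k_{\max}}|\le Cn$ and
\[
\Big|x_k-\sum_{l\le k-2\ell,\ l\text{ regular}}\frac{a_l}n\,\theta(x_l)\Big|\le\sqrt\eps\qquad\text{whenever }t_k\le t^*.
\]
We work on $\Omega'$ from now on. A regular step increases $\log t_l$ by $\eps(1+O(\eps))$, so
\[
\sum_{l\le k,\ l\text{ regular}}\frac{a_l}n=\frac{u(\log\bar t_k)^2}{2n}+O(\eps)=\alpha\wedge\frac{\sigma(t_k)^2}4+O(\eps).
\]
Any $2\ell$ terms of this sum contribute $o(1)$. The function $\theta$ is Lipschitz, and $\chi'=\theta(\chi)$ with $\chi(0)=0$. Gronwall's inequality gives
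\begin{equation}\label{xk}
|x_k-x(\sigma(t_k))|\le C\sqrt\eps\qquad\text{whenever }t_k\le t^*.
\end{equation}
For small $\eps$ this excludes $x_k>\bar x$. Hence $t^*$ is the first death in the core or $t_{k_{\max}}$.

\medskip
\noindent\textbf{Step 3: The wealth of the cooperators.}
Between $t_{5\ell+1}$ and $t^*$, the core and the old defectors are alive. By Proposition \ref{account}(a,b), during $(t_{l+1},t_{l+2}]$ the wealth of a living cooperator $i$ changes at rate
\[
vn(\bR-\bS x_l+o(1))
\]
per unit of $\lambda_i$, up to an error $O(n^{1/2+\gamma})$ for the step. We use this together with \eqref{xk} in two ways.

First, fix $\beta>0$ and take $\eps$ small in terms of $\beta$. As long as $\bR-\bS x(\sigma(r))\ge\beta$, the bound \eqref{drift} holds for core cooperators from time $t_{5\ell+1}$, with $c=v\beta/2$. Their wealth at that time is at least $n^{0.79}$, so none of them dies in this period.

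Second, suppose that $\alpha>\alpha_c$ and $\sigma(r)\le\sigma_*+1$. Only $O(s/\eps)$ steps are involved. Proposition \ref{account}(c) and \eqref{K5} give $\lambda_i(t_{5\ell+1},r)=s\sigma(r)/2\pi+o(s)$ uniformly. Since $x(\cdot)$ is monotone and Lipschitz, summation by parts and Lemma \ref{start} give
\begin{equation}\label{wealth}
Y_i(r)=\frac{vns}{2\pi}\big(\omega(\sigma(r))+O(\sqrt\eps)\big)
\end{equation}
for $t_{5\ell+1}\le r\le t^*$ and every cooperator $i$ alive just before $r$.

\medskip
\noindent\textbf{Step 4: Survival when $\alpha<\alpha_c$.}
We may take $\beta=\bR-\bS\chi(\alpha)>0$ in Step 3. Thus $t^*=t_{k_{\max}}$. Let $k_0=O(s/\eps)$ be the first step with $t_{k_0}\ge m^2$. Recruitment is over by that step, so the defectors alive at $t^*$ are exactly those of $O=O_{k_{\max}}$. By \eqref{drift} and its version for the core, every member of $\cC^\circ\cup O$ has wealth at least $c_\eps n^{21}$ at time $t^*$. Also $t^*/m^2\sim\eps n^{20}$.

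It remains to cover all later times. Condition on $\cF_{t_{k_0}}$ and take two members $i,j$ of $\cH_{k_0}$. By \eqref{K2}, $\int_0^\infty\max_y|p_r(y)-m^{-2}|\,dr\le C\log m$. Hence, for $r\ge t_{k_{\max}}$, both $G_{ij}(t_{k_0},r]$ and $G'_{ij}(t_{k_0},r]$ have mean $vr/m^2+O(\log m)$ and variance $O((r/m^2)\log m)$.

Apply Chebyshev's inequality with relative error $1/\log n$, along a geometric sequence of times of ratio $1+1/\log n$. Sum over these times and over the at most $n^3$ pairs. With probability $1-o(1)$, all these counts equal $(v+o(1))r/m^2$, uniformly in $r\ge t_{k_{\max}}$.

Both $\bR|\cC^\circ|-\bS|O|$ and $\bT|\cC^\circ|-\bP|O|$ are at least $cn$. Up to and including the first death in $\cC^\circ\cup O$, each member therefore has wealth at least
\[
c_\eps n^{21}+cn\frac{r-t^*}{m^2}-o\Big(\frac{nr}{m^2}\Big)>0.
\]
So there is no such death. By \eqref{xk}, $|O|/n=\chi(\alpha)+O(\sqrt\eps)$. Letting $n\to\infty$ and then $\eps\to0$ proves Theorem \ref{main}(a).

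\medskip
\noindent\textbf{Step 5: Extinction when $\alpha>\alpha_c$.}
The function $\omega$ is positive on $(0,\sigma_*)$, and $\omega'(\sigma_*)<0$. Fix $\sigma_1<\sigma_*$ with $\bS x(\sigma_1)>\bR$. Take a small $\eta<(\sigma_*-\sigma_1)/2$, and then $\eps\le\eta^2$ small in terms of $\eta$. No core cooperator dies while $\sigma(r)\le\sigma_*-\eta$. This follows from the first part of Step 3 for $\sigma(r)$ near $0$, and from \eqref{wealth} afterwards.

Let $t_{k_1}$ and $t_{k_2}$ be the last grid times with $\sigma\le\sigma_1$ and $\sigma\le\sigma_*-\eta$ respectively, and let $V=O_{k_1}$. By \eqref{xk}, $\bS|V|-\bR n\ge cn$. At time $t_{k_2}$, each member of $V$ has wealth at least $cns$ by \eqref{drift}. Each living cooperator has wealth at most $C\eta ns$ by \eqref{wealth}. These constants do not depend on $\eta$ or $\eps$.

Proposition \ref{account} remains valid after $t^*$, and $|O_l|\le Cn$ for all $l\le k_{\max}$. While $\sigma$ advances from $\sigma(t_{k_2})$ by $\Delta\le1/2$, a member of $V$ therefore loses at most $Cns\Delta+o(ns)$. So all of $V$ stays alive for $\Delta\le c_1$, where $c_1>0$ does not depend on $\eta$ or $\eps$.

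During this period, count all the potential games of a living cooperator with $\cC$ as gains, and only its games with $V$ as losses. By Proposition \ref{account}(a,c), its wealth changes by at most
\[
v(\bR n-\bS|V|)\frac{s\Delta}{2\pi}+o(ns)\le-cns\Delta+o(ns).
\]
Thus every cooperator is dead when $\Delta=C'\eta$, and $C'\eta<c_1$ for small $\eta$. With probability at least $1-C\sqrt\eps$ we have
\[
\sigma_*-\eta\le\sigma(\zeta)\le\sigma_*+C'\eta.
\]
Letting $n\to\infty$, then $\eps\to0$, then $\eta\to0$ proves Theorem \ref{main}(b) and Theorem \ref{life}. \qed

\section{Comparison with other models}

\subsection{Proof of Proposition \ref{rm}}

Rescale time so that each living pair plays at rate $1$. Let $M$ and $D$ be the numbers of living cooperators and defectors. The last defector cannot die, so $D\ge1$. Choose $\beta$ with $e^{-\beta\bS}=1/4$, and put
\[
Z=\frac1D\sum_{i\text{ living cooperator}}e^{\beta Y_i}\ \ge\ \frac MD.
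\]
Games between cooperators contribute at most $e^{\beta\bR}MZ$ to the drift of $Z$. Mixed games contribute at most $-\frac34DZ$. Defectors die at rate at most $D(D-1)/2$, and a death multiplies $Z$ by $D/(D-1)$, which contributes at most $\frac12DZ$.

As long as $Z\le z_0:=e^{-\beta\bR}/8$, the total drift is therefore at most $-Z/8$. So $e^{t/8}Z_t$, stopped when $Z$ exceeds $z_0$, is a non-negative supermartingale. The probability that $Z$ ever exceeds $z_0$ is at most
\[
\frac{Z_0}{z_0}\le8e^{\beta(\bR+w)}\frac n{N-n}.
\]
Otherwise $Z_t\to0$ almost surely. Since $Z\ge1/N$ while a cooperator lives, all cooperators then die. \qed

\subsection{Models not covered}

The proof uses the coin rule in Lemma \ref{count}, where one of two fighting defectors must survive. It uses dimension two for the density of wild defectors and for the exponential size of an encounter. We make no claim about simultaneous punishments, other dimensions, or Epstein's original model with births. The critical case $\alpha=\alpha_c$ is also open, as is the question whether some other placement of the cooperators does better than a square.

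\begin{thebibliography}{99}

\bibitem{Ar} R. Arratia. Limiting point processes for rescalings of coalescing and annihilating random walks on $\Z^d$. \emph{Ann. Probab.} 9 (1981), 909--936.

\bibitem{AH} R. Axelrod and W. D. Hamilton. The evolution of cooperation. \emph{Science} 211 (1981), 1390--1396.

\bibitem{BK} J. van den Berg and H. Kesten. Asymptotic density in a coalescing random walk model. \emph{Ann. Probab.} 28 (2000), 303--352.

\bibitem{BG} M. Bramson and D. Griffeath. Asymptotics for interacting particle systems on $\Z^d$. \emph{Z. Wahrsch. Verw. Gebiete} 53 (1980), 183--196.

\bibitem{DS} V. Dorofeenko and J. Shorish. Dynamical modeling of the demographic prisoner's dilemma. Working paper, Institute for Advanced Studies, Vienna, 2002.

\bibitem{DL} R. Durrett and S. Levin. The importance of being discrete (and spatial). \emph{Theoret. Popul. Biol.} 46 (1994), 363--394.

\bibitem{Ep} J. M. Epstein. Zones of cooperation in demographic prisoner's dilemma. \emph{Complexity} 4 (1998), no. 2, 36--48.

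\bibitem{EKY} L. Erd\H os, A. Knowles and H.-T. Yau. Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14 (2013), 1837--1926.

\bibitem{ET} P. Erd\H os and S. J. Taylor. Some problems concerning the structure of random walk paths. \emph{Acta Math. Acad. Sci. Hungar.} 11 (1960), 137--162.

\bibitem{G16} S. Gibaud. Spatialized evolutionary prisoner's dilemma: homogenization and propagation of chaos. arXiv:1609.05036, 2016.

\bibitem{G17} S. Gibaud. Demographic Prisoner's Dilemma: a probabilistic framework. arXiv:1705.02018, 2017.

\bibitem{GLW} A. Greven, V. Limic and A. Winter. Coalescent processes arising in a study of diffusive clustering. arXiv:math/0703875, 2007.

\bibitem{La} H. Larralde, P. Trunfio, S. Havlin, H. E. Stanley and G. H. Weiss. Territory covered by $N$ diffusing particles. \emph{Nature} 355 (1992), 423--426.

\bibitem{LL} G. F. Lawler and V. Limic. \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.

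\bibitem{MSP} J. Maynard Smith and G. R. Price. The logic of animal conflict. \emph{Nature} 246 (1973), 15--18.

\bibitem{NM} M. A. Nowak and R. M. May. Evolutionary games and spatial chaos. \emph{Nature} 359 (1992), 826--829.

\end{thebibliography}

\end{document}
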